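# Integrated Powered Density: Sharp Dimension Exponents for Sure Screening under Hölder Smoothness of Order at Most Two

Claude

*Autonomous unpublished manuscript*

**Summary.** The integrated powered density (IPOD) index compares the integrals of the $\gamma$th power of the survival density across the slices of a covariate. We determine how large this index must be for sure screening to be possible. We assume that the densities are Hölder smooth of order $0<\beta\le2$, that no slice is too rare, that follow-up is adequate, and that censoring is independent within slices. The densities may vanish. Our upper and lower bounds hold for every $\gamma>0$ and agree up to constants, except on critical curves in $(\beta,\gamma)$, where they differ by $\log n$. A single multiscale rule, which uses neither $\gamma$, $\beta$ nor the slicing, attains the upper bound. With $n^\kappa$ slices, signal $n^{-v}$ and $\log p\asymp n^\alpha$, this gives the exact limit on $\alpha$. For densities bounded away from zero with $\beta\ge1/4$, the rule succeeds whenever $\alpha<1-\kappa-2v$. The earlier IPOD guarantee, at bandwidth $n^{-\mu}$, required $\alpha<1-3\kappa-2v-2\mu$.

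**Key words:** Integrated powered density; Minimax rate; Multiscale test; Right censoring; Sure screening.

## 1. Introduction

When a study records far more covariates than subjects, analysis usually starts by discarding most of them. A screening rule is called sure if it keeps every relevant covariate with probability tending to one (Fan and Lv, 2008). The basic theoretical question is how weak the signals, and how numerous the covariates, can be before this becomes impossible.

For survival outcomes, Hong et al. (2018) introduced the IPOD index, which at power $\gamma=1$ is the Kolmogorov index of Mai and Zou (2015). They estimated it by kernel smoothing and proved sure screening for $\log p=O(n^\alpha)$ with
$$\alpha<1-3\kappa-2v-2\mu-2\rho. \tag{1}$$
Here $n^\kappa$ bounds the number of slices, $n^{-v}$ is the signal and $n^{-\mu}$ is the bandwidth. The last term appears for continuous covariates, whose densities must be at least of order $n^{-\rho}$. Other model-free methods use Kolmogorov–Smirnov statistics (Liu et al., 2018), $L_q$ distances between survival curves (Hong et al., 2020), or Chatterjee's correlation, for which Chen et al. (2026) obtain $\alpha<1-2v$. These are sufficient conditions in terms of other indices. We know of no improvement of (1), and no lower bound, for IPOD with $\gamma\ne1$.

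The guarantee (1) also requires twice differentiable survival densities that are bounded away from zero. For two such densities, $(f^\gamma-\tilde f^\gamma)/(f-\tilde f)$ and its reciprocal have bounded variation, so all the IPOD indices are equivalent up to constants. The power can therefore affect rates only when densities are small or rough. Small densities arise naturally: the hazards in Figure 1 and Example 2 of Hong et al. (2018) both have zeros.

The closest work on the limits of such problems concerns uncensored data. It includes estimation of smooth density functionals, where the exponent $4\beta/(4\beta+1)$ originates (Bickel and Ritov, 1988; Birgé and Massart, 1995), and testing of Hölder densities that may be small (Chhor and Carpentier, 2021). It also includes testing at very small error probabilities (Diakonikolas et al., 2021; Kim, 2026). None of these papers treats separation in the IPOD index.

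This article makes three contributions under the conditions of Section 3. First, we construct a rule that is sure for every power, with no lower bound on the densities and with any smoothness $0<\beta\le2$. Second, we prove a lower bound for all rules, which shows that the resulting dimension exponent is exact. For smooth positive densities that exponent is $1-\kappa-2v$, and without positivity it can be strictly smaller. Third, for categorical covariates and positive Lipschitz densities, we show that thresholding a histogram estimate of IPOD already reaches $1-\kappa-2v$.

Section 2 defines the rule and Section 3 states the results. Section 4 discusses their limits, and Section 5 contains the proofs.

## 2. Multiscale Screening for Survival Outcomes

We observe $n\ge4$ independent copies of $(Y,\delta,\mathbf X)$, where $Y=\min(T,C)$, $\delta=I(T\le C)$ and $\mathbf X=(X_1,\dots,X_p)$. The survival time $T$ has a density. Time is scaled so that the analysis is restricted to $[0,1]$. The active set $\mathcal M$ consists of the indices $j$ on which $P(T>t\mid\mathbf X)$ depends for some $t$.

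For each $j$, fix a partition of the real line into at most $R$ intervals, called slices. These may be the categories of $X_j$ or the intervals between its population quantiles. Let $Z_j$ label the slice containing $X_j$, and let $f_{jr}$ be the density of $T$ given $Z_j=r$. The IPOD index is
$$\mathcal I_j^{(\gamma)}=\max_{r,r'}\|f_{jr}^\gamma-f_{jr'}^\gamma\|_*,\qquad\text{where }\|F\|_*=\sup_{0\le t\le1}\Big|\int_0^tF\Big|.$$

To control false selections, let $\mathcal N$ be the set of $j$ for which the law of $(T,X_j,C)$ has chi-squared divergence at most $(\log p)/n$ from the product of the laws of $T$ and $(X_j,C)$. In particular, $j\in\mathcal N$ if $T$ is independent of $(X_j,C)$.

### 2.1. The Screening Rule

Put $L=3\log(pn^2)$, $n_0=\lfloor n/3\rfloor$ and $\bar\ell=\lfloor2\log_2n\rfloor$. Let $\mathcal D_\ell$ be the partition of $[0,1]$ into cells of length $h_\ell=2^{-\ell}$.

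For $i\le n_0$, pair subject $i$ with subject $n_0+i$, and let $U_i=\min(Y_i,Y_{n_0+i})$. Set $\sigma_i=1$ if $Y_i<Y_{n_0+i}$, $\delta_i=1$ and $Y_i\le1$. Set $\sigma_i=-1$ if the same holds with the two subjects exchanged, and $\sigma_i=0$ otherwise. This is the pairwise score of Gehan (1965).

Fix $j$ and an interval $E$ of covariate values, and let $m=\#\{i\le n_0:X_{ij}\in E\}$. For a time interval $I\subset[0,1]$, let $\Sigma_I$ and $N_I$ be the sums of $\sigma_i$ and $|\sigma_i|$ over the pairs with $X_{ij}\in E$ and $U_i\in I$. Define
$$\zeta_I=\frac{\Sigma_I^2-N_I}{\max(N_I,1)},$$
which is the summand in the closeness statistic of Chan et al. (2014).

Subjects $2n_0+1,\dots,3n_0$ form a pilot sample that locates the times at which failures are rare. This adapts the flattening idea of Diakonikolas and Kane (2016). Let $M_K$ count their observed failures in $K\in\mathcal D_k$, and put $\hat g_k=2^k(M_K+1)/n_0$ on $K$. For $0\le k,\ell\le\bar\ell$ and $I\in\mathcal D_\ell$, define
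$$\mu_I=m\int_I\hat g_k+(Lh_\ell)^{1/2},\qquad\omega_I=\max(1,1/\mu_I),\qquad\xi_\ell=(2^\ell L)^{1/2}+L,$$
$$W=\sum_{I\in\mathcal D_\ell}\omega_I\zeta_I,\qquad V=\sum_{I\in\mathcal D_\ell:\,N_I\ge2}\omega_I^2.$$

We put $j$ in $\widehat{\mathcal M}$ if there is an interval $E$ such that
$$W>2(LV)^{1/2}+2\xi_\ell\ \text{ for some }(k,\ell),\qquad\text{or}\qquad\zeta_I>4L\ \text{ for some interval }I. \tag{2}$$
For each covariate, this involves at most $n_0^2\{(\bar\ell+1)^2+n_0^2\}\le n^4$ nontrivial comparisons.

## 3. Sure Screening Properties

Let $\mathcal H(\beta,B)$ be the class of functions $F:[0,1]\to[0,B]$ with the following smoothness. If $\beta\le1$, then $|F(s)-F(t)|\le B|s-t|^\beta$. If $1<\beta\le2$, then $|F'|\le B$ and $|F'(s)-F'(t)|\le B|s-t|^{\beta-1}$. Fix $0<\theta<1$, $B>0$ and $0<\beta\le2$. The conditions below refer to every $j\in\mathcal M$ and every slice $r$.

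(A1) $P(Z_j=r)\ge\theta/R$, $P(Y>1\mid Z_j=r)\ge\theta$, and $T$ and $C$ are independent given $Z_j$.

(A2) The restriction of $f_{jr}$ to $[0,1]$ belongs to $\mathcal H(\beta,B)$.

(A3) $f_{jr}\ge c_0>0$ on $[0,1]$.

Condition (A1) spells out the usual requirements for Kaplan–Meier estimation within slices. Hong et al. (2018) use such estimates, but they do not list the bound on slice probabilities, and they state independence given $\mathbf X$, which does not by itself give independence within a slice. Their condition (C2) gives (A2) with $\beta=2$, together with (A3). We assume (A3) only where stated, and we impose nothing on the densities of the covariates.

Define
$$u=\frac{RL}n,\qquad w=\frac{RL^{1/2}}n,\qquad a=n^{-\beta/(\beta+1)},$$
$$e_1=\frac12,\qquad e_2=\frac{4\beta}{4\beta+1},\qquad e_3=\frac{2\beta\gamma}{2\beta+1}.$$
The critical signal is $\varepsilon_1=u^{1/2}$ for $\gamma=1$, and
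$$\varepsilon_\gamma=u^{1/2}+u^\gamma+w^{e_2}+w^{e_3}+(aw)^{2\beta\gamma/(4\beta+1)}\qquad(\gamma\ne1). \tag{3}$$
Let $\Lambda_\gamma=\log n$ if $\gamma\ne1$ and the minimum of $e_1,e_2,e_3$ is attained more than once. Otherwise let $\Lambda_\gamma=1$. For $u\le1$ we have $\varepsilon_2\asymp u^{1/2}+w^{e_2}$, so $\Lambda_2\varepsilon_2\asymp u^{1/2}$ when $\beta>1/4$.

**Theorem 1.** *We always have $P(\widehat{\mathcal M}\cap\mathcal N=\emptyset)\ge1-1/n$. Under (A1) and (A2), for each $\gamma>0$ there is a constant $b_1$, depending only on $(\gamma,\beta,B,\theta)$, such that*
$$\min_{j\in\mathcal M}\mathcal I_j^{(\gamma)}\ge b_1\Lambda_\gamma\varepsilon_\gamma\quad\text{implies}\quad P(\mathcal M\subset\widehat{\mathcal M})\ge1-b_1/n.$$
*If (A3) also holds, then $\Lambda_\gamma\varepsilon_\gamma$ may be replaced by $\Lambda_2\varepsilon_2$, with $b_1$ depending also on $c_0$.*

Thus the rule recovers $\mathcal M$ exactly if the signal condition holds and all inactive covariates lie in $\mathcal N$. At a small multiple of the critical signal, even a list of $p^{1/2}$ covariates is not enough.

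**Theorem 2.** *Let $\gamma>0$, $p\ge n$, $R\ge2$ and $u\le1$. There is a constant $b_2>0$, depending only on $(\gamma,\beta,B,\theta)$, with the following property. For every rule $\widetilde{\mathcal M}$, possibly randomized, some distribution satisfying (A1) and (A2) has $\mathcal M=\{j\}$, all other covariates in $\mathcal N$, and*
$$\mathcal I_j^{(\gamma)}\ge b_2\varepsilon_\gamma,\qquad P\big(\mathcal M\subset\widetilde{\mathcal M},\ |\widetilde{\mathcal M}|\le p^{1/2}\big)\le4p^{-1/8}.$$
*The covariates may be taken all categorical or all continuous. If $c_0$ is small enough in terms of $(\beta,B,\theta)$, then (A3) may also be imposed, with $\varepsilon_\gamma$ replaced by $\varepsilon_2$ when $\gamma\ne1$.*

For comparison with (1), suppose that $2\le R\asymp n^\kappa$ and $\log p\asymp n^\alpha$, where $\kappa\ge0$, $\alpha>0$ and $\kappa+\alpha<1$. We use the signal condition of Hong et al. (2018).

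(A4) $\min_{j\in\mathcal M}\mathcal I_j^{(\gamma)}\ge2cn^{-v}$ for constants $c,v>0$.

**Corollary 1.** *Let $\alpha^*=1-\kappa-2v$ if $\gamma=1$. Otherwise let $\alpha^*$ be the smallest of*
$$1-\kappa-v\max(2,1/\gamma),\qquad2-2\kappa-\frac{(4\beta+1)v}{2\beta},$$
$$2-2\kappa-\frac{(2\beta+1)v}{\beta\gamma},\qquad2-2\kappa+\frac{2\beta}{\beta+1}-\frac{(4\beta+1)v}{\beta\gamma}.$$
*If $\alpha<\alpha^*$, then $P(\mathcal M\subset\widehat{\mathcal M}\subset\mathcal N^c)\to1$ uniformly under (A1), (A2) and (A4). If $\alpha>\alpha^*$, then for every rule the infimum of $P(\mathcal M\subset\widetilde{\mathcal M},|\widetilde{\mathcal M}|\le p^{1/2})$ over these distributions tends to zero, even when all inactive covariates lie in $\mathcal N$.*

**Corollary 2.** *If (A3) is added and $\beta\ge1/4$, then the first assertion of Corollary 1 holds with $\alpha^*=1-\kappa-2v$ for every $\gamma>0$. So does the second, for $c_0$ as in Theorem 2.*

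For example, take $\kappa=\rho=0$, $v=1/4$ and the bandwidth exponent $\mu=1/5$ used by Hong et al. (2018). Then (1) allows $\alpha<1/10$, while Corollary 2 allows $\alpha<1/2$.

Positivity can matter. For $\beta=2$, $\gamma=1/2$ and $\kappa=0$, Corollary 1 gives $\alpha^*=1-2v$ up to $v=1/3$, and $\alpha^*=10/3-9v$ beyond it.

The positive assertions also hold under the fused signal condition, in which (A4) is imposed on a sum of indices over $O(\log n)$ slicings that each satisfy the other conditions. One of these slicings has an index at least of order $n^{-v}/\log n$, and $\widehat{\mathcal M}$ does not depend on which one it is.

Finally, we consider thresholding an estimate of IPOD when the covariates are categorical. Divide $[0,1]$ into $\lceil b_3n^{v/2}\rceil$ equal bins. On each bin, estimate $f_{jr}$ by the Kaplan–Meier mass of the bin in category $r$, divided by the bin length. Let $\widehat{\mathcal I}_j^{(\gamma)}$ be the plug-in index, and let $\widehat{\mathcal M}_H=\{j:\widehat{\mathcal I}_j^{(\gamma)}>cn^{-v}\}$.

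**Theorem 3.** *Suppose that the covariates are categorical, $R=O(n^\kappa)$, and (A1)–(A4) hold with $\beta\ge1$. If the constant $b_3$ is large enough, then for some $b_4>0$,*
$$P(\mathcal M\subset\widehat{\mathcal M}_H)\ge1-O\{p\exp(-b_4n^{1-\kappa-2v}+\kappa\log n)\}.$$
*If (A1)–(A3) hold for all $j$ and $\sum_j\mathcal I_j^{(\gamma)}=O(n^\zeta)$, then $|\widehat{\mathcal M}_H|=O(n^{\zeta+v})$ with the same probability bound.*

## 4. Discussion

The proof of Theorem 2 explains each term of (3). The first two come from shifting a large or a small density. The next two come from adding oscillations to a large or a small density. The last arises because the marginal law of $T$ is unknown: narrow peaks, too light to be located from the data, conceal oscillations elsewhere.

Several limits should be kept in mind. Theorem 1 concerns a new rule and says nothing about the original kernel statistic. It excludes the covariates in $\mathcal N$, but it may retain inactive covariates that are marginally associated with survival. A size bound in terms of $\sum_j\mathcal I_j^{(\gamma)}$ is proved only in Theorem 3. We have not settled whether the factor $\Lambda_\gamma$ is needed, or what the boundary is for vanishing densities with $\beta>2$. The constants in (2) are conservative, and we have not studied the rule numerically.

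## 5. Supplementary Materials: Proofs

Constants in $\lesssim$ and $\asymp$ depend only on $(\gamma,\beta,B,\theta)$, and on $c_0$ when (A3) is used. Unmarked integrals are over $[0,1]$. The operator $\Pi_\ell$ averages over the cells of $\mathcal D_\ell$, and a function has *level* $\ell$ if it is constant on these cells. Put
$$\eta_\ell=R\xi_\ell/n=u+wh_\ell^{-1/2}.$$
From now on, $k$ is the integer with $n^{1/(\beta+1)}\le2^k<2n^{1/(\beta+1)}$. Thus $k\le\bar\ell$ and $h_k^\beta\asymp2^k/n_0\asymp a$.

We use two standard facts. First, if $\mathrm{TV}$ denotes total variation, integration by parts gives
$$\|\psi F\|_*\le\{\|\psi\|_\infty+\mathrm{TV}(\psi)\}\|F\|_*. \tag{4}$$
Second, a Poisson variable with integer mean $m\ge1$ equals $m$ with probability at least $1/(em^{1/2})$. A probability bound for a Poisson sample size therefore transfers to the fixed size $m\le n$ at the cost of a factor $en^{1/2}$.

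### 5.1. Lemmas

For $F\in\mathcal H(\beta,B)$, write $F_\ell=\Pi_\ell F+h_\ell^\beta$. Let $o_\ell$ equal $\sup_IF-\inf_IF+h_\ell^\beta$ on each $I\in\mathcal D_\ell$.

**Lemma 1.** *(a) If $\ell'\le\ell$ and $t\in K\in\mathcal D_{\ell'}$, then $\sup_KF\lesssim(h_{\ell'}/h_\ell)^\beta F_\ell(t)$. In particular,*
$$F\lesssim F_\ell,\qquad F_\ell\asymp F_{\ell-1},\qquad\Pi_{\min(\ell,k)}F\lesssim(1+ah_\ell^{-\beta})F_\ell. \tag{5}$$
*(b) For each fixed $q<1$, $\int F_\ell^{q-2}o_\ell^2\lesssim h_\ell^{\beta q}$.*

*Proof.* Write $h=h_\ell$. For $\beta\le1$, both claims follow directly from the Hölder condition and $F_\ell\ge h^\beta$.

Let $\beta>1$. Consider the $i$th cell of $\mathcal D_\ell$ from the nearer endpoint of $[0,1]$. Let $x$ be its midpoint and $y=F_\ell(x)$. Taylor's formula gives $F(x)\lesssim y$. As in Glaeser (1963), nonnegativity of $F(x\pm s)$ gives
$$|F'(x)|\le F(x)/s+Bs^{\beta-1},\qquad0<s\le ih/2.$$
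Taking $s=h/2$ gives $|F'(x)|\lesssim y/h$. Hence $\sup_KF\lesssim y+yh_{\ell'}/h+h_{\ell'}^\beta$, which proves (a).

Taking $s=\min(ih/2,y^{1/\beta})$ and using $|F'|\le B$, we find on this cell that
$$o_\ell\lesssim hy^{1-1/\beta}+\min(y/i,h).$$
For $0\le q<1$, it follows that $y^{q-2}o_\ell^2\lesssim h^{\beta q}+h^qi^{q-2}$. Integration gives $h^{\beta q}+h^{1+q}\lesssim h^{\beta q}$, since $\beta\le2$. For $q<0$, use $F_\ell^q\le h^{\beta q}$ and the case $q=0$. ∎

**Lemma 2.** *Let $N^+$ and $N^-$ be independent Poisson variables with means $\nu^+$ and $\nu^-$. Put $N=N^++N^-$, $\Sigma=N^+-N^-$ and $\zeta=(\Sigma^2-N)/\max(N,1)$. Let $\nu=EN$, $d=E\Sigma$ and $Q=d^2/(1+\nu)$. For an absolute constant $c_1$ and all $0\le s\le1/4$,*
$$\log Ee^{-s\zeta}\le-sQ/32+c_1s^2\min(1,\nu^2). \tag{6}$$
*Moreover,*
$$\min(1,\nu^2)\le16\min\{1,(\nu^-)^2\}+8Q. \tag{7}$$

*Proof.* Assume $\nu>0$ and put $\vartheta=d/\nu$. Given $N$, the variable $\Sigma$ is a sum of $N$ independent signs with mean $\vartheta$. Hence
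$$E\zeta=\vartheta^2(\nu-1+e^{-\nu})\ge\frac{\vartheta^2\nu^2}{2+\nu}\ge\frac Q2.$$
Also $\zeta\ge-1$, $\zeta=0$ when $N\le1$, and $E(\zeta^2\mid N)\lesssim1+N^2\vartheta^4$. Thus $E\zeta^2\lesssim\min(1,\nu^2)+\nu^2\vartheta^4$.

Suppose $Q\le70$. Since $\nu\vartheta^2\le\nu$ always, and $\nu\vartheta^2\le2Q$ for $\nu\ge1$, we get $E\zeta^2\lesssim\min(1,\nu^2)$. Then (6) follows from $e^{-x}\le1-x+x^2$ for $x\ge-1$.

Suppose $Q>70$. Chernoff bounds give $P(N>2\nu)\le e^{-\nu/3}$ and $P(|\Sigma|<|d|/2)\le e^{-d^2/(16\nu)}$. Both bounds are at most $e^{-Q/16}$. Outside these two events, $\zeta\ge Q/8-1\ge Q/16$. Therefore
$$Ee^{-s\zeta}\le e^{-sQ/16}\{1+2e^{-Q/16}(e^{sQ/8}-1)\}\le e^{-sQ/16}(1+sQ/32)\le e^{-sQ/32}.$$

Finally, (7) is clear if $\nu\le4\nu^-$. Otherwise $d\ge\nu/2$, so $Q\ge\min(1,\nu^2)/8$. ∎

Let $S_{jr}$ and $\lambda_{jr}=f_{jr}/S_{jr}$ be the survival and hazard functions in slice $r$. Under (A1) and (A2), $S_{jr}\ge\theta$ and $1/S_{jr}$ is Lipschitz on $[0,1]$. When $\beta>1$, we also have $\lambda_{jr}'=f_{jr}'/S_{jr}+\lambda_{jr}^2$. Hence $\lambda_{jr}\in\mathcal H(\beta,B')$ for some $B'\lesssim1$.

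**Lemma 3.** *Assume (A1), (A2) and $u\le\theta/48$. With probability $1-O(1/n)$, the following holds for all $j\in\mathcal M\setminus\widehat{\mathcal M}$ and all $r,r'$. For $G=\lambda_{jr}$, $\tilde G=\lambda_{jr'}$ and every $\psi$ of level $\ell\le\bar\ell$,*
$$\|\psi(G-\tilde G)\|_*^2\lesssim\eta_\ell\Big\{\int\psi^2\,\Pi_k(G+\tilde G)+(\eta_\ell+a)\|\psi\|_\infty^2\Big\}. \tag{8}$$

*Proof.* We may assume that $\mathcal M$ is not empty.

*Step 1: the pilot sample.* Let $g$ be the subdensity of the observed failure times. The marginal density $f$ of $T$ is a mixture of the $f_{jr}$, so it lies in $\mathcal H(\beta,B)$, and $\theta f\le g\le f$. Thus (5) gives $g\lesssim\Pi_kg+a$.

On $K\in\mathcal D_k$, define
$$D=(M_K-2EM_K)_++(EM_K-2M_K)_+.$$
With a Poisson pilot sample size, the values of $D$ on different cells are independent. They satisfy $Ee^{D/2}\le3$, because $Ee^{M_K-2EM_K}\le1$ and $Ee^{(EM_K-2M_K)/2}\le1$. The tenth central moment of the average $\int D^2$ is therefore $O(2^{-5k})=O(n^{-5/3})$.

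By Markov's inequality and the transfer to fixed sample size, $\int D^2\lesssim1$ with probability $1-O(n^{-7/6})$. Condition on such a pilot sample. By the definition of $D$,
$$a\lesssim\hat g_k\lesssim\Pi_kg+a(1+D),\qquad g\lesssim\hat g_k+aD. \tag{9}$$

*Step 2: consequences of not selecting $j$.* Fix $j\in\mathcal M$, take $E$ to be slice $r$, and write $\lambda=\lambda_{jr}$. A binomial Chernoff bound gives $m\ge\theta n_0/(2R)$ except with probability $\exp\{-\theta n_0/(8R)\}\le e^{-L}$. Condition also on slice labels of the first $n_0$ subjects for which this holds.

Let $H(t)=P(Y>t)$ and $H_r(t)=P(Y>t\mid Z_j=r)$. The $m$ pairs are independent, and the subdensities of $U_i$ on $\{\sigma_i=\pm1\}$ are
$$q^+=\lambda H_rH\le\lambda,\qquad q^-=gH_r\in[\theta g,g].$$
Replace the number of pairs by a Poisson variable with mean $m$, keeping the weights fixed. Lemma 2 then applies to each interval $I$ with $\nu_I^\pm=m\int_Iq^\pm$, and disjoint intervals are independent. Denote the corresponding quantities by $\nu_I$, $d_I$ and $Q_I$.

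At level $\ell$, put
$$\Gamma=\sum_I\omega_IQ_I,\qquad\bar V=\sum_I\omega_I^2\min(1,\nu_I^2),\qquad\omega^*=\max\{1,(2^\ell/L)^{1/2}\}.$$
Then $\omega_I\le\omega^*$, $\omega^*L\le\xi_\ell$ and $2^\ell/\omega^*\le\xi_\ell$. By (9), $\nu_I^-/\mu_I\lesssim1+\Pi_\ell D$ on $I$. Hence $\sum_I\omega_I^2\min\{1,(\nu_I^-)^2\}\lesssim2^\ell$, and (7) gives
$$\bar V\le O(2^\ell)+8\omega^*\Gamma.$$

For $0<s\le1/(4\omega^*)$, (6) and Markov's inequality give $W\ge\Gamma/32-c_1s\bar V-L/s$ except with probability $e^{-L}$. Taking $s$ to be a small constant multiple of $1/\omega^*$ yields
$$W\ge\Gamma/64-O(\xi_\ell).$$
Next, $V$ is a sum of independent variables in $[0,\omega^{*2}]$ with $EV\le\bar V$, so $E\exp(V/\omega^{*2})\le\exp(2\bar V/\omega^{*2})$. Except with probability $e^{-L}$,
$$LV\le2L\bar V+\omega^{*2}L^2\lesssim\xi_\ell^2+\xi_\ell\Gamma.$$
Consequently, if $\Gamma/\xi_\ell$ exceeds a large constant, the first inequality in (2) holds except with probability $2e^{-L}$.

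Similarly, suppose that $Q_I/L$ exceeds a large constant for some interval $I$, and fix one such interval. Then (6) with $s=1/4$ gives $P(\zeta_I\le4L)\le e^{-L}$.

Return to fixed sample sizes and take a union bound over $j$, $r$ and $\ell$. The cost is $O\{pR(\bar\ell+1)n^{1/2}e^{-L}\}=O(1/n)$. Outside the exceptional events, every slice of every $j\in\mathcal M\setminus\widehat{\mathcal M}$ satisfies
$$\sum_{I\in\mathcal D_\ell}\omega_IQ_I\lesssim\xi_\ell\quad(\ell\le\bar\ell),\qquad Q_I\lesssim L\quad\text{for all intervals }I. \tag{10}$$

*Step 3: proof of (8).* Let $\psi$ have level $\ell$. Split $[0,t]$ into complete cells and one partial cell. On the complete cells, use Cauchy–Schwarz, the first part of (10), and $(1+\nu_I)/\omega_I\le\mu_I+\nu_I$. On the partial cell, use the second part of (10). Since $m\gtrsim n/R$,
$$\|\psi(q^+-q^-)\|_*^2\lesssim\eta_\ell\Big\{\int\psi^2(\hat g_k+q^++q^-)+\eta_\ell\|\psi\|_\infty^2\Big\}.$$
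Now use (9), $\int D\lesssim1$, and $\lambda+g\lesssim\Pi_k(\lambda+g)+a$. This gives
$$\|\psi(q^+-q^-)\|_*^2\lesssim\eta_\ell\Big\{\int\psi^2\,\Pi_k(\lambda+g)+(\eta_\ell+a)\|\psi\|_\infty^2\Big\}. \tag{11}$$

To remove $g$, let $\ell'=\min(\ell,k)$. Let $\psi_0$ be the indicator of the cells $I\in\mathcal D_{\ell'}$ with $\int_I\lambda<(\theta/2)\int_Ig$, and put $x=\int\psi_0g$. Then $\int\psi_0(q^--q^+)\ge\theta x/2$. Applying (11) to $\psi_0$ gives $x^2\lesssim\eta_\ell(x+\eta_\ell+a)$, so $x\lesssim\eta_\ell+a$. Hence
$$\int\psi^2\,\Pi_kg=\int\psi^2\,\Pi_{\ell'}g\lesssim\int\psi^2\,\Pi_k\lambda+(\eta_\ell+a)\|\psi\|_\infty^2,$$
and (11) holds with $\lambda+g$ replaced by $\lambda$.

Finally, $\lambda-g/H=(q^+-q^-)/(H_rH)$, and $1/(H_rH)$ is monotone and at most $\theta^{-2}$. By (4), the same bound holds for $\|\psi(\lambda-g/H)\|_*^2$. Since $g/H$ does not depend on $r$, the triangle inequality gives (8). ∎

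**Lemma 4.** *Let $u\le1/4$, and let $G,\tilde G\in\mathcal H(\beta,B')$ satisfy (8) at all levels $\ell\le\bar\ell$.*

*(a) If $\gamma\le1$ or $\beta\le1$, then $\|G^\gamma-\tilde G^\gamma\|_*\lesssim\Lambda_\gamma\varepsilon_\gamma$.*

*(b) If $\beta\le1$ and $G,\tilde G\ge c_0$, then $\|G^\gamma-\tilde G^\gamma\|_*\lesssim\Lambda_2\varepsilon_2$.*

*Proof.* Put $\Delta=G-\tilde G$. Taking $\psi=1$ and $\ell=0$ in (8) gives
$$\|\Delta\|_*\lesssim u^{1/2}. \tag{12}$$
This settles $\gamma=1$, so assume $\gamma\ne1$.

*Step 1: choice of scales.* Let $J\ge0$ be the largest integer with $\eta_J(\eta_J+a)\le h_J^{2\beta}$. It exists because $\eta_0\le1/2$. Put $b=h_J^\beta$. Then $u\le\eta_J\le b\le1$, so $J\le2\log_2(1/w)$ and $J\le\bar\ell$.

Maximality gives $b^2\lesssim\eta_J(\eta_J+a)$. Substituting $\eta_J=u+wb^{-1/(2\beta)}$ yields
$$b\lesssim u+(ua)^{1/2}+w^{2\beta/(2\beta+1)}+(aw)^{2\beta/(4\beta+1)}.$$
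Since $a^{1+1/\beta}=1/n\le u/L$, we have $a\le\max(u,L^{-\beta})$. If $a\le u$, then $(ua)^{1/2}\le u$. Otherwise $x=(ua)^{1/2}\le L^{-\beta}$, so $x^2=awL^{1/2}\le awx^{-1/(2\beta)}$ and $x\le(aw)^{2\beta/(4\beta+1)}$. The term $(ua)^{1/2}$ is therefore redundant, and
$$b^\gamma\lesssim\varepsilon_\gamma.$$

Let $\ell_0=\min(J,\lfloor\log_2L\rfloor)$ and $\tilde\eta_\ell=wh_\ell^{-1/2}$. Then
$$\eta_{\ell_0}\le2u,\qquad h_{\ell_0}^\beta\ge\max(b,L^{-\beta})\ge a,\qquad\eta_\ell\le2\tilde\eta_\ell\quad(\ell_0<\ell\le J). \tag{13}$$

For $0<s<1$, let $F=sG+(1-s)\tilde G$, which lies in $\mathcal H(\beta,B')$. For $\psi$ of level $\ell\le J$, (8) gives
$$\|\psi\Delta\|_*^2\lesssim\frac{\eta_\ell}{\min(s,1-s)}\Big\{\int\psi^2\,\Pi_{\min(\ell,k)}F+(h_\ell^\beta+a)\|\psi\|_\infty^2\Big\}. \tag{14}$$
We will integrate the square root of this bound over $s$. Since $\min(s,1-s)^{-1/2}$ is integrable, we omit that factor below.

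*Step 2: three sums.* For $\gamma\le2$, put $y_\ell=h_\ell^{2\beta}/\tilde\eta_\ell$ and
$$A_{1\ell}=\tilde\eta_\ell^{1/2}h_\ell^{\beta(\gamma-1/2)},\qquad A_{2\ell}=(a\tilde\eta_\ell)^{1/2}h_\ell^{\beta(\gamma-1)},\qquad A_{3\ell}=\tilde\eta_\ell^{1/2}h_\ell^\beta\min(y_\ell,1)^{\gamma-3/2}.$$
We claim that
$$\sum_{\ell=0}^J(A_{1\ell}+A_{2\ell}+A_{3\ell})\lesssim\Lambda_\gamma\varepsilon_\gamma. \tag{15}$$

The first two sequences are geometric. Each is at most $w^{1/2}$ at $\ell=0$ and at most $b^\gamma$ at $\ell=J$. The first is constant only if $e_1=e_3$. If the second is constant, its sum is $O\{(aw)^{1/2}\log n\}=O(w^{1/2})$.

The third sequence is geometric on either side of $h^\circ=w^{2/(4\beta+1)}$. For $h_\ell\ge h^\circ$, it equals $w^{1/2}h_\ell^{\beta-1/4}$. It then lies between $w^{e_1}$ and $w^{e_2}$, and is constant only if $e_1=e_2$. For $h_J\le h_\ell<h^\circ$, it equals $h_\ell^{2\beta}y_\ell^{\gamma-2}$. It is then at most $\max(w^{e_2},b^\gamma)$, because $y_J\ge b$, and is constant only if $e_2=e_3$.

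A geometric sum with ratio different from one is bounded by a constant times its largest term. Each remaining constant stretch contributes $O\{w^e\log(1/w)\}$, where $e$ is a value shared by two of $e_1,e_2,e_3$. If $e$ is their minimum, this is $O(\Lambda_\gamma\varepsilon_\gamma)$. Otherwise it is $O(w^{\min_ie_i})=O(\varepsilon_\gamma)$. This proves (15).

*Step 3: part (a) for $\gamma<1$.* We first show that
$$\|G^\gamma-G_J^\gamma\|_*\lesssim b^\gamma, \tag{16}$$
and likewise for $\tilde G$. If $\beta\le1$, this follows from $|G-G_J|\lesssim b$.

If $\beta>1$, replace $G$ by $G+b$ at a cost of $b^\gamma$. For $x\ge0$ and $y>0$,
$$|x^\gamma-y^\gamma-\gamma y^{\gamma-1}(x-y)|\lesssim y^{\gamma-2}(x-y)^2.$$
Take $x=G+b$ and $y=G_J$. The linear term integrates to zero on each complete cell, and Lemma 1(b) bounds the total remainder by $O(b^\gamma)$. A partial cell contributes $O(h_J^{1+\gamma})=O(b^\gamma)$, because $G$ is Lipschitz and $\beta\gamma\le1+\gamma$. This proves (16).

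Next, $G_J^\gamma-\tilde G_J^\gamma=\gamma\int_0^1F_J^{\gamma-1}\,\Pi_J\Delta\,ds$. For $\psi$ of level $J$, the supremum defining $\|\psi\Pi_J\Delta\|_*$ is attained at a cell endpoint, so $\|\psi\Pi_J\Delta\|_*\le\|\psi\Delta\|_*$. It remains to bound $\|F_J^{\gamma-1}\Delta\|_*$. Write
$$F_J^{\gamma-1}=F_{\ell_0}^{\gamma-1}+\sum_{\ell_0<\ell\le J}\psi_\ell,\qquad\psi_\ell=F_\ell^{\gamma-1}-F_{\ell-1}^{\gamma-1}.$$
By (5), (13), (14) and $b\le h_{\ell_0}^\beta\le F_{\ell_0}\lesssim1$,
$$\|F_{\ell_0}^{\gamma-1}\Delta\|_*^2\lesssim u(1+b^{2\gamma-1})\le u+b^{2\gamma}.$$
For the other terms, $\|\psi_\ell\|_\infty\le h_\ell^{\beta(\gamma-1)}$, and (5) gives $|\psi_\ell|\lesssim F_{\ell-1}^{\gamma-2}o_{\ell-1}$. By (5) and Lemma 1(b) with $q=2\gamma-1$,
$$\int\psi_\ell^2\,\Pi_{\min(\ell,k)}F\lesssim(1+ah_\ell^{-\beta})h_\ell^{\beta(2\gamma-1)}.$$
Thus (14) gives $\|\psi_\ell\Delta\|_*\lesssim A_{1\ell}+A_{2\ell}$, and (15) completes this case.

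*Step 4: the remaining cases.* Here $\beta\le1$. We have $G^\gamma-\tilde G^\gamma=\gamma\int_0^1\Psi\Delta\,ds$, where $\Psi=F^{\gamma-1}$ is continuous and $\|\Psi\|_\infty\lesssim1$. Put $\psi_\ell=(\Pi_\ell-\Pi_{\ell-1})\Psi$. For $1<\gamma\le2$,
$$|\psi_\ell|\lesssim F_{\ell-1}^{\gamma-2}h_\ell^\beta\le h_\ell^{\beta(\gamma-1)}. \tag{17}$$
To see this, note that $|F-F_{\ell-1}|\lesssim h_\ell^\beta$. On cells where $F_{\ell-1}/h_\ell^\beta$ exceeds a large constant, use the mean value theorem. On the other cells, $F_{\ell-1}\asymp h_\ell^\beta$ and $\Psi\lesssim h_\ell^{\beta(\gamma-1)}$.

If $\gamma>2$, or in part (b), then (17) holds with $\gamma$ replaced by 2. The argument below uses only (17) and the boundedness and continuity of $\Psi$, so in these cases it gives $\Lambda_2\varepsilon_2$. For $\gamma>2$, this has the same order as $\Lambda_\gamma\varepsilon_\gamma$. We may therefore assume $1<\gamma\le2$.

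The series $\Psi=\Pi_{\ell_0}\Psi+\sum_{\ell>\ell_0}\psi_\ell$ converges uniformly. By (13) and (14), $\|(\Pi_{\ell_0}\Psi)\Delta\|_*\lesssim u^{1/2}$.

Let $\Omega$ be a union of cells of $\mathcal D_{\ell-1}$ on which $F_{\ell-1}\ge y$. On each cell, $\psi_\ell$ has mean zero and $\Delta$ varies by $O(h_\ell^\beta)$. On a partial cell, $\psi_\ell$ has at most two pieces, to which (12) applies. Hence
$$\|\psi_\ell1_\Omega\Delta\|_*\lesssim y^{\gamma-2}h_\ell^{2\beta}+u^{1/2}h_\ell^{\beta(\gamma-1)}. \tag{18}$$
The second term sums over $\ell$ to $O(u^{1/2})$. For $\ell>J$, take $\Omega=[0,1]$ and $y=h_\ell^\beta$. The first term then sums to $O(b^\gamma)$.

For $\ell_0<\ell\le J$, take $\Omega=\{F_{\ell-1}\ge y_\ell\}$ if $y_\ell<1$, and $\Omega=\emptyset$ otherwise. In the former case, the first term of (18) with $y=y_\ell$ equals $A_{3\ell}$. Off $\Omega$, we have $h_\ell^\beta\le F_{\ell-1}\lesssim\min(y_\ell,1)$. Since $\beta\le1$, we also have $\Pi_{\min(\ell,k)}F\lesssim F_{\ell-1}+a$. By (14) and (17),
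$$\|\psi_\ell1_{\Omega^c}\Delta\|_*^2\lesssim\tilde\eta_\ell\Big\{h_\ell^{2\beta}\sup_{\Omega^c}F_{\ell-1}^{2\gamma-3}+(h_\ell^\beta+a)h_\ell^{2\beta(\gamma-1)}\Big\}\lesssim A_{1\ell}^2+A_{2\ell}^2+A_{3\ell}^2.$$
Now (15) finishes the proof. ∎

### 5.2. Proof of Theorem 1

*False selections.* Suppose first that $T$ is independent of $(X_j,C)$. Almost surely, $|\sigma_i|=1$ exactly when the smaller survival time in the pair precedes both censoring times and time 1. Exchanging the two survival times therefore reverses $\sigma_i$ and preserves $(X_{ij},U_i,|\sigma_i|)$. Given these variables and the pilot sample, the nonzero signs are independent and fair, and all the weights are fixed.

A normalized sum of fair signs is sub-Gaussian with variance proxy one. Hence, for $0\le s<1/2$,
$$Ee^{s\zeta_I}\le e^{-s}(1-2s)^{-1/2}\le\exp\{s^2/(1-2s)\}.$$
Since $\zeta_I=0$ when $N_I\le1$, each statistic $W$ satisfies $\log Ee^{sW}\le s^2V/(1-2\omega^*s)$ for $0\le s<1/(2\omega^*)$. Optimizing the Chernoff bound, as in Lemma 1 of Laurent and Massart (2000), gives
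$$P\{W>2(LV)^{1/2}+2\omega^*L\}\le e^{-L}.$$
The same bound for one interval with weight one gives $P(\zeta_I>4L)\le e^{-L}$. Thus $P(j\in\widehat{\mathcal M})\le n^4e^{-L}$.

For a general $j\in\mathcal N$, the likelihood ratio of the $n$ copies of $(T,X_j,C)$ against the product law has second moment at most $p$. By Cauchy–Schwarz,
$$P(j\in\widehat{\mathcal M})\le(pn^4e^{-L})^{1/2}=1/(pn).$$
Summing over $j$ proves the first assertion.

*Sure screening.* If $u>\theta/48$, no active covariate can meet the signal condition when $b_1$ is large, because $\mathcal I_j^{(\gamma)}\le B^\gamma$. So assume $u\le\theta/48$.

If $\beta>1$ and either $\gamma>1$ or we are proving the assertion under (A3), replace $\beta$ by 1. This is allowed because $\mathcal H(\beta,B)\subset\mathcal H(1,B)$ and the rule does not use $\beta$. Nothing is lost, since the asserted rate at $\beta=1$ is then of order $u^{1/2}$.

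Work on the event of Lemma 3, and let $j\in\mathcal M\setminus\widehat{\mathcal M}$. Write
$$f_{jr}^\gamma-f_{jr'}^\gamma=(\lambda_{jr}^\gamma-\lambda_{jr'}^\gamma)S_{jr}^\gamma+\lambda_{jr'}^\gamma(S_{jr}^\gamma-S_{jr'}^\gamma).$$
The function $S_{jr}^\gamma$ is monotone, so (4) and Lemma 4 control the first term. For the second, (12) gives $|S_{jr}^\gamma-S_{jr'}^\gamma|\le\gamma\|\lambda_{jr}-\lambda_{jr'}\|_*\lesssim u^{1/2}$. Thus $\mathcal I_j^{(\gamma)}\lesssim\Lambda_\gamma\varepsilon_\gamma$, or $\mathcal I_j^{(\gamma)}\lesssim\Lambda_2\varepsilon_2$ under (A3). For large $b_1$ this contradicts the signal condition, so $\mathcal M\subset\widehat{\mathcal M}$. ∎

### 5.3. Proof of Theorem 2

Take $T\in[0,2]$ and $C=2$, and let the covariates be independent and uniform on $\{1,\dots,R\}$. The continuous case follows by subtracting independent uniform variables on $(0,1)$, since the rule may be randomized. Let $\epsilon\le1/72$ be a small constant depending on $(\beta,B,\theta)$. Note that $L\le9\log p$. It suffices to treat each term of (3) separately.

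In each construction, $P_0$ is a law of the data with no active covariate, and $P_j$ is a law with $1+\chi^2(P_j,P_0)\le p^{1/4}$. Let $\mathcal A_j=\{j\in\widetilde{\mathcal M},|\widetilde{\mathcal M}|\le p^{1/2}\}$. Since $\sum_jP_0(\mathcal A_j)\le p^{1/2}$, some $j$ has $P_0(\mathcal A_j)\le p^{-1/2}$. For this $j$, Cauchy–Schwarz gives
$$P_j(\mathcal A_j)\le p^{-1/8}. \tag{19}$$

*The terms $u^{1/2}$ and $u^\gamma$.* Let $b\in\{1,u\}$. Under $P_0$, the density of $T$ is $\epsilon b$ on $[0,1]$. Under $P_j$, it is raised to $\epsilon\{b+(ub)^{1/2}\}$ when $X_j=1$. In all cases the remaining mass is uniform on $(1,2]$.

Conditions (A1) and (A2) hold for small $\epsilon$. The divergence for one observation is at most $2\epsilon u/R$, so $1+\chi^2(P_j,P_0)\le e^{2\epsilon L}\le p^{1/4}$. The index is of order $u^{1/2}$ when $b=1$ and of order $u^\gamma$ when $b=u$. This also settles $\gamma=1$.

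*The other terms.* Let $\gamma\ne1$. We combine random-sign perturbations (Ingster and Suslina, 2003) with the heavy and light cells of Batu et al. (2013). As in Diakonikolas and Kane (2016), we sample from unnormalized measures.

Let $(H,A)$ be either $(1,0)$ or $(h_k,h_k^\beta)$, so that $nAH\le1$. Choose a dyadic length $h\le H/4$ and a number $b\in[h^\beta,1]$ such that
$$h^{2\beta+1/2}\le w(b+A). \tag{20}$$
Fix smooth functions $\phi$ and $\varphi$ with compact support in $(0,1)$. Require $0\le\phi\le1$, with $\phi=1$ on $[1/4,3/4]$, and $|\varphi|\le1/2$, with $\int\varphi=0<\int\varphi^2$. Write $\phi_K$ and $\varphi_I$ for their rescalings to intervals $K$ and $I$, with heights unchanged.

Divide $[0,1]$ into blocks of length $H$, and independently declare each block heavy or light with probability $1/2$. Define
$$g=b+A\sum_{K\text{ heavy}}\phi_K,\qquad z=h^\beta\sum_Is_I\varphi_I.$$
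The second sum is over the dyadic cells of length $h$ in the middle halves of the light blocks, and the $s_I$ are independent fair signs. Given $\mathbf X$, let $T$ have density proportional to
$$\epsilon\{g(t)+z(t)I(X_j=1)\}\quad\text{on }[0,1],\qquad1\quad\text{on }(1,2]. \tag{21}$$
The normalizing constant lies in $[1,1+2\epsilon]$ and does not depend on $\mathbf X$. The bumps have disjoint supports, and each is scaled in height by the $\beta$th power of its width. Hence (A1) and (A2) hold for small $\epsilon$.

For $0<|x|\le1/2$, the quantity $(1+x)^\gamma-1-\gamma x$ has the sign of $\gamma-1$ and has absolute value of order $x^2$. Whenever at least half of the blocks are light, integration over $[0,1]$ therefore gives
$$\mathcal I_j^{(\gamma)}\gtrsim b^{\gamma-2}h^{2\beta}. \tag{22}$$

Let $P_j$ be the law, averaged over blocks and signs, of a Poisson process of points $(T,\mathbf X)$. Its intensity is $2n$ times (21), relative to the product of Lebesgue measure and the law of $\mathbf X$. Define $P_0$ in the same way with $z=0$. Under both laws, the restrictions to different blocks and to $(1,2]$ are independent.

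For Poisson laws with intensities $\mu,\mu',\nu$, we use the identity
$$\int\frac{dP_\mu\,dP_{\mu'}}{dP_\nu}=\exp\int\frac{(\mu-\nu)(\mu'-\nu)}\nu.$$
On a block $K$, the laws $P_j$ and $P_0$ differ only in their light components, and $P_0$ is at least half of its heavy component. Apply the identity with $\nu$ equal to the heavy intensity. The terms linear in $z$ vanish, because $\phi_K=1$ on the support of $z$ and $\int\varphi=0$. The divergence on $K$ is thus at most $\tfrac12e^x(Ee^\Xi-1)$, where
$$x=2n\epsilon\int_K\frac{A^2\phi_K^2}{b+A\phi_K}\le2\epsilon,\qquad\Xi=\frac{2n\epsilon h^{2\beta+1}\int\varphi^2}{R(b+A)}\sum_{I\subset K}s_Is_I'.$$
Here the $s_I'$ are independent copies of the signs, and the sum has $H/(2h)$ terms. By $\cosh t\le e^{t^2/2}$ and (20), $Ee^\Xi\le\exp(H\epsilon^2L)$. Since $e^x\le2$, multiplying over the $1/H$ blocks gives
$$1+\chi^2(P_j,P_0)\le e^{\epsilon^2L}\le p^{1/4}.$$

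Apply the rule to $n$ points chosen at random from the process, and return the empty set if there are fewer than $n$. Given the blocks and signs, the chosen points form an independent sample from the normalized law. They are available with probability at least $1/2$, by Chebyshev's inequality. Also, at least half of the blocks are light with probability at least $1/2$. By (19), some distribution satisfying (22) therefore has $P(\mathcal A_j)\le4p^{-1/8}$.

The following choices satisfy (20) when the constants in $h$ are small enough.

| $(H,A)$ | $b$ | Order of $h$ | Order of the bound (22) |
|---|---|---|---|
| $(1,0)$ | $1$ | $w^{2/(4\beta+1)}$ | $w^{e_2}$ |
| $(1,0)$ | $h^\beta$ | $w^{2/(2\beta+1)}$ | $w^{e_3}$ |
| $(h_k,h_k^\beta)$ | $h^\beta$ | $(aw)^{2/(4\beta+1)}$ | $(aw)^{2\beta\gamma/(4\beta+1)}$ |

The last choice is compatible with $h\le H/4$ if $y=(aw)^{2\beta/(4\beta+1)}$ is at most $a$. If $y>a$, then $y^{2+1/(2\beta)}=aw<yw$. In that case $y^\gamma<w^{e_3}$, and the second choice suffices.

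Finally, both constructions with $b=1$ have densities at least $\epsilon/4$ on $[0,1]$. They supply the terms $u^{1/2}$ and $w^{e_2}$, which proves the assertion under (A3). ∎

### 5.4. Proofs of the Corollaries and Theorem 3

*Corollaries 1 and 2.* Here $u\asymp n^{-(1-\kappa-\alpha)}$ and $w\asymp n^{-(1-\kappa-\alpha/2)}$. Substitution shows that $n^v\varepsilon_\gamma$ tends to zero at a polynomial rate if $\alpha<\alpha^*$, and to infinity if $\alpha>\alpha^*$. Corollary 1 follows from Theorems 1 and 2. Corollary 2 follows in the same way, because $\varepsilon_2\asymp u^{1/2}=\varepsilon_1$ for $\beta\ge1/4$. ∎

*Theorem 3.* We use Theorem 1 of Bitouzé et al. (1999). Let $\hat S$ be the Kaplan–Meier estimator from $m$ observations under independent censoring. There is an absolute constant $c_2$ such that, for all $x>0$,
$$P\Big\{m^{1/2}\sup_tP(C>t)\,|\hat S(t)-S(t)|>x\Big\}\le2.5\exp(-2x^2+c_2x).$$

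Let $h$ be the bin length, so that $h^2\le n^{-v}/b_3^2$. Fix a category $r$ of a covariate $j$ satisfying (A1)–(A3). It contains at least $\theta n/(2R)$ subjects except with probability $e^{-\theta n/(8R)}$. The cited inequality then gives $\sup_{t\le1}|\hat S_{jr}-S_{jr}|\le h^2$ except with probability $O\{\exp(-b_4n^{1-\kappa-2v})\}$.

On this event, write $f=f_{jr}$, and let $\bar f$ be its bin average and $\hat f$ its estimate. Since $f$ is Lipschitz, both $F=f$ and $F=\hat f$ satisfy
$$\|F-\bar f\|_\infty\lesssim h,\qquad\|F-\bar f\|_*\lesssim h^2.$$
For large $b_3$, all three functions are at least $c_0/2$. Taylor's formula gives
$$F^\gamma-\bar f^\gamma=\gamma\bar f^{\gamma-1}(F-\bar f)+O(h^2).$$
The function $\bar f^{\gamma-1}$ has bounded supremum and total variation. By (4), $\|\hat f^\gamma-f^\gamma\|_*\lesssim h^2$.

Take $b_3$ large and apply a union bound over at most $pR$ categories. With the stated probability, $|\widehat{\mathcal I}_j^{(\gamma)}-\mathcal I_j^{(\gamma)}|\le cn^{-v}/2$ for every $j$ satisfying (A1)–(A3). Then (A4) gives $\mathcal M\subset\widehat{\mathcal M}_H$. If the conditions hold for all $j$, every selected covariate has $\mathcal I_j^{(\gamma)}\ge cn^{-v}/2$, which gives the size bound. ∎
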